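# STATE GROWTH OF ORDER LESS THAN THREE IMPLIES VELOCITY GROWTH FOR THE VIOLATION FUNCTION OF CONTROL PROBLEMS WITH BOUNDED DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems for ordinary differential equations with initial-final state constraints and arbitrary control sets. The dynamics is bounded and measurable in time, and the data are of class $C^{1,1}$ in the state. We prove that if the violation function grows like $\|\delta y\|_\infty^\kappa$ with $1\le\kappa<3$, then it also grows like a power of the $W^{1,1}$ norm of $\delta y$. No constraint qualification is needed. The threshold $3$ is sharp, and the infimum of the powers valid in this class is $\kappa(\kappa+1)/(3-\kappa)$. If the increment of $f_y$ with respect to the control is dominated by that of $f$, the power $\kappa$ is preserved for $\kappa\le2$, and the infimum is $\kappa(\kappa-1)/(3-\kappa)$ for $2<\kappa<3$. In particular, for smooth problems with a compact control set in which the velocity determines the control in a Lipschitz way, quadratic growth in the state alone implies quadratic growth in the $L^1$ norm of the control.

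**Mathematics Subject Classification.** 49K15, 49K40.

**Keywords and phrases.** Violation function, bounded strong minimum, quadratic growth, Hölder growth, Riccati equation, colorful Carathéodory theorem.

## 1. Introduction

This paper concerns growth estimates at a bounded strong minimum of an optimal control problem with initial-final state constraints. Such estimates are the usual conclusion of second order sufficient conditions, *cf.* Levitin *et al.* [13], Milyutin and Osmolovskii [14], Bonnans and Osmolovskii [7], Bonnans *et al.* [6] and Aronna *et al.* [3]. Our starting point is the theorem of Osmolovskii [16], Theorem 4.1, whose conclusion is

$$\sigma(\delta w)\ge c\Big(\|\delta y\|_\infty^2+\int_0^T\Gamma(\delta u)\,dt\Big).\tag{1.1}$$

Here $\delta w=(\delta u,\delta y)$ is a variation of the control and the state, and $\Gamma(v)=|v|^2$ near zero. The *violation function* $\sigma$ is the sum of the increase of the cost and the residuals of the endpoint constraints and the state equation.

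The control term in (1.1) comes from a separate hypothesis, the growth of the Hamiltonian. We ask how much of it is forced by the state term alone. At first sight nothing is, since a rapidly oscillating control may be far from the reference control while its trajectory is uniformly close to the reference one. It turns out, however, that under mild regularity and boundedness assumptions

$$\sigma\ge c\|\delta y\|_\infty^\kappa\quad\text{implies}\quad\sigma\ge c'\|\delta y\|_{1,1}^q$$

with a finite $q$ whenever $1\le\kappa<3$, and that this fails for $\kappa=3$. We find the infimum of the valid exponents $q$ for data measurable in time. For $\kappa=2$ it equals $6$. In a smooth problem with a compact control set, where the velocity determines the control in a Lipschitz way, one can take $q=2$ for $\kappa=2$, which gives $\sigma\ge c'\|\delta u\|_1^2$.

Growth in the state and growth in the control have both been studied. For the first, see Casas [8] and Domínguez Corella and Lê [10], where the equations are elliptic. Quadratic conditions in the $L^1$ norm of the control underlie the stability theory of affine problems, see Osmolovskii and Veliov [17]. The closest results known to us that pass from a weak to a strong norm are qualitative. They go back to Olech [15] and Visintin [18], who showed that weak convergence to an extreme point is strong. For weakly continuous costs and convex compact control sets, Domínguez Corella and Wachsmuth [11], Propositions 2.11 and 2.12, extending Casas *et al.* [9], proved that the cost grows with some unspecified modulus of $\|\delta u\|_1$ exactly at the bang-bang strict local minimizers. Here we obtain rates, and we assume neither extremality of the control nor affine structure.

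Sections 2 and 3 introduce the problem and the growth conditions, and Section 4 states the results. In Section 5 we show that a small, strongly oscillating variation can be turned into one of much larger amplitude whose violation is still small. The main theorem follows in Section 6, and its sharpness is proved in Section 7. The basic lemma used in Section 5 is proved in Section 8, with the help of an estimate for skew-symmetric kernels obtained in Section 9.

Apart from textbook facts, the only result we use is the colorful Carathéodory theorem of Bárány [5]. Two ideas are borrowed from the theory of singular extremals. One is that an indefinite second variation allows one to correct the endpoint, while a semidefinite one forces Goh's condition [2, 12]. The other is that a monotone Jacobi curve without conjugate points has bounded length, *cf.* [1] and [4], Chapter 10. We prove the quantitative versions that we need.

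## 2. The problem and the violation function

On a fixed interval $[0,T]$ consider the problem

$$\dot y(t)=f(t,u(t),y(t)),\qquad u(t)\in U(t)\quad\text{for a.a. }t,\tag{2.1}$$

$$\phi_i(\eta)\le0,\ \ i=1,\dots,r_1,\qquad\phi_i(\eta)=0,\ \ i=r_1+1,\dots,r,\tag{2.2}$$

$$J:=\phi_0(\eta)\to\min,\tag{2.3}$$

where $\eta=(y(0),y(T))$, $u\in L^\infty(0,T;\mathbb R^m)$ and $y\in W^{1,1}(0,T;\mathbb R^n)$. The mapping $f$ is Borel, and the sets $U(t)\subset\mathbb R^m$ are arbitrary. We write $\|\cdot\|_\rho$ for the $L^\rho$ norm, $\|y\|_{1,1}=|y(0)|+\|\dot y\|_1$, and $\chi_E$ for the characteristic function of $E$.

Fix a feasible pair $w=(u,y)$. Throughout we assume the following.

**(A)** There are $L,\varepsilon_0>0$ such that, for a.a. $t$ and all $v\in U(t)$, the mapping $f(t,v,\cdot)$ is differentiable on the ball of radius $\varepsilon_0$ about $y(t)$. On this ball $|f|+|f_y|\le L$ and $f_y(t,v,\cdot)$ is $L$-Lipschitz. The gradients of the $\phi_i$ are Lipschitz on the ball of radius $2\varepsilon_0$ about $\eta$.

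The exponents will depend on a number $\nu\in[0,1]$ for which the next condition holds.

**(A$_\nu$)** There is $L'$ such that, for a.a. $t$ and all $v\in U(t)$,
$$|f_y(t,v,y(t))-f_y(t,u(t),y(t))|\le L'\,|f(t,v,y(t))-f(t,u(t),y(t))|^\nu .$$

With $0^0=1$, condition (A$_0$) follows from (A), so the case $\nu=0$ imposes no restriction.

We call the problem *smooth* if $f=f(u,y)$ and the $\phi_i$ are $C^2$ and $U(t)=U$ is compact. Then (A) holds. The problem of [16] is smooth once a bound on the controls is fixed, as in the definition of a bounded strong minimum.

A variation $\delta w=(\delta u,\delta y)\in L^\infty\times W^{1,1}$ is *admissible* if $u(t)+\delta u(t)\in U(t)$ a.e. and $\|\delta y\|_\infty<\varepsilon_0$. Put $\delta\eta=(\delta y(0),\delta y(T))$ and $\delta f=f(t,u+\delta u,y+\delta y)-f(t,u,y)$. As in [13] and [16], (3.2), the *violation function* is

$$\sigma(\delta w)=\sigma_0(\delta\eta)+\|\delta\dot y-\delta f\|_1,$$

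where

$$\sigma_0(\delta\eta)=\big(\phi_0(\eta+\delta\eta)-\phi_0(\eta)\big)_++\sum_{i=1}^{r_1}\phi_i(\eta+\delta\eta)_++\sum_{i=r_1+1}^r|\phi_i(\eta+\delta\eta)|.$$

The letters $c,C$ denote positive constants which may change from line to line. They and the constants in $O(\cdot)$ never depend on the variation, or on the large parameters $N$ and $K$ used below.

## 3. State growth and velocity growth

**Definition 3.1.** Let $\gamma\ge0$ be a functional of $\delta w$. We say that *$\gamma$-sufficiency* holds if there are $c,\varepsilon>0$ such that $\sigma(\delta w)\ge c\gamma(\delta w)$ for all admissible $\delta w$ with $\|\delta y\|_\infty+\sigma(\delta w)<\varepsilon$. For $\gamma=\|\delta y\|_\infty^\kappa$ we speak of *state growth of order $\kappa$*, and for $\gamma=\|\delta y\|_{1,1}^q$ of *velocity growth of order $q$*.

The bounded strong $\gamma$-sufficiency of [16] implies state growth of order $2$ for every bound on the controls. By (A), $\|\delta y\|_{1,1}$ is bounded on the variations in Definition 3.1, so velocity growth of some order implies that of every larger order.

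For a free terminal state, growth of $\sigma$ is the same as growth of the cost increment $\delta J$.

**Proposition 3.2.** *Let (2.2) consist only of the equalities prescribing the coordinates of $y(0)$. Let $\kappa\ge1$ and $1\le\rho\le\infty$. Then $\|\delta y\|_\rho^\kappa$-sufficiency holds iff $\delta J\ge c\|\delta y\|_\rho^\kappa$ for all feasible $w+\delta w$ with $\|\delta y\|_\infty$ small.*

*Proof.* For feasible $w+\delta w$ we have $\sigma=(\delta J)_+\le C\|\delta y\|_\infty$, which gives necessity. Conversely, let $\delta w$ be admissible with $\|\delta y\|_\infty+\sigma$ small. By Gronwall's inequality, the feasible trajectory with control $u+\delta u$ is uniformly within $C\sigma$ of $y+\delta y$. Its cost increment is therefore at most $C\sigma$. Hence $\|\delta y\|_\rho\le C\sigma+C\sigma^{1/\kappa}$. □

## 4. Main results

For $1\le\kappa<3$ and $0\le\nu\le1$ set

$$q_*(\kappa,\nu)=\begin{cases}\kappa,&\kappa\le1+\nu,\\[1mm]\dfrac{\kappa(\kappa+1-2\nu)}{3-\kappa},&\kappa>1+\nu.\end{cases}$$

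**Theorem 4.1.** *Assume (A), (A$_\nu$) and state growth of order $\kappa\in[1,3)$. Then velocity growth of order $q$ holds for every $q>q_*(\kappa,\nu)$. If $\kappa\le1+\nu$, it also holds for $q=\kappa$.*

**Theorem 4.2.** *(a) For every $\kappa\in[1,3)$ and $\nu\in[0,1]$ there is a problem satisfying (A) and (A$_\nu$) which has state growth of order $\kappa$, but no velocity growth of any order $q<q_*(\kappa,\nu)$.*

*(b) There is a smooth problem satisfying (A$_1$) which has state growth of order $3$, but no velocity growth of any order.*

The first corollary answers the question of the introduction. Put $\gamma_1(\delta w)=\|\delta y\|_\infty^2+\|\delta u\|_1^2$.

**Corollary 4.3.** *Let the problem be smooth.*

*(a) Suppose that*
$$|f(v,y(t))-f(u(t),y(t))|\ge c|v-u(t)|\quad\text{for a.a. }t\text{ and all }v\in U.\tag{4.1}$$
*Then state growth of order $2$ is equivalent to $\gamma_1$-sufficiency.*

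*(b) Without (4.1), $\gamma_1$-sufficiency is equivalent to $\gamma$-sufficiency for*
$$\gamma(\delta w)=\|\delta y\|_\infty^2+\max_t\Big|\int_0^t\delta u\Big|^2 .$$

Condition (4.1) holds, for instance, if some of the state equations form a control-affine system whose controlled vector fields are linearly independent along $y$.

**Corollary 4.4.** *Under (A), $\|\delta y\|_\rho^2$-sufficiency for some $\rho>2$ implies velocity growth of finite order. For $\rho=2$ this is false.*

**Remark 4.5.** If the initial state is fixed and the terminal state is free, Corollary 4.3(a) says that $\delta J\ge c\|\delta y\|_\infty^2$ implies $\delta J\ge c'\|\delta u\|_1^2$ locally. With general endpoint constraints this statement about the cost is false (Example 7.3), so the use of the violation function is essential.

**Remark 4.6.** The $L^1$ norm in $\gamma_1$ cannot be replaced by an $L^\rho$ norm with $\rho>1$. To see this, take $\dot y_1=u\in[0,1]$, $y_1(0)=0$ and the cost $\int_0^1tu\,dt\ge\frac12\|u\|_1^2$, and test with $u=\chi_{[0,\tau]}$.

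**Remark 4.7.** For $\kappa>1+\nu$ we do not know whether $q=q_*$ itself is valid. In that range the problems of Theorem 4.2(a) are discontinuous in $t$, and we do not determine the best exponent for smooth problems. Examples 7.1 and 7.2 show that, even for smooth problems, the order can increase if $\kappa>2$, or if $\kappa=2$ and (A$_1$) fails.

## 5. Amplification of an oscillating variation

### 5.1. Linearization

Let $\delta w$ be admissible, $v=u+\delta u$ and $\sigma=\sigma(\delta w)$. Let $\dot\Phi=f_y(t,u,y)\Phi$, with $\Phi(0)$ the identity, and put

$$b=\Phi^{-1}\big(f(t,v,y)-f(t,u,y)\big),\qquad B=\Phi^{-1}\big(f_y(t,v,y)-f_y(t,u,y)\big)\Phi,\qquad d=\|b\|_1 .$$

By (A), (A$_\nu$) and Hölder's inequality, $d\le C$ and $\|B\|_1\le Cd^\nu$. The function $z=\Phi^{-1}\delta y$ satisfies

$$\dot z=b+Bz+O(|z|^2)+\Phi^{-1}(\delta\dot y-\delta f).$$

Consequently, for any $a\ge\|\delta y\|_\infty+\sigma$,

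$$\|\delta y\|_{1,1}\le C(d+a),\qquad d\le C(\|\delta y\|_{1,1}+\sigma),\tag{5.1}$$

$$\max_t\Big|\int_0^tb\Big|\le Ca,\qquad z(T)=z(0)+\int_0^Tb\,dt+O(ad^\nu+a^2+\sigma).\tag{5.2}$$

### 5.2. The basic lemma

If $d\gg a$, the primitive of $b$ is a long path confined to a small ball. We shall apply the control $v$ with a weight $\theta\in[0,1]$, chosen so that the new path makes a large excursion which has almost no effect on the endpoints.

Given measurable functions $\xi$ and $\Xi$ on an interval starting at $0$, with values in $\mathbb R^n$ and $\mathbb R^{n\times n}$, and a scalar function $\theta$, write

$$X_\theta(s)=\int_0^s\theta\xi,\qquad Q(\theta)=\int\theta\,\Xi X_\theta\,ds\in\mathbb R^n .$$

**Lemma 5.1.** *Let $\varepsilon\in(0,1)$ and $C_0>0$. There are $N_0,c,C$, depending only on $n,\varepsilon,C_0$, with the following property. Let $N\ge N_0$ be an integer, and suppose that on $[0,N]$*

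$$|\xi|\le1,\qquad|\Xi|\le1,\qquad\int_0^N|\xi|\ge\frac N2,\qquad\max_s\Big|\int_0^s\xi\Big|\le\frac{C_0}N .$$

*Then there are a measurable $\theta:[0,N]\to[0,1]$ and $\tau\in[0,C/N]$ such that*

$$X_\theta(N)=\tau\int_0^N\xi,\qquad|Q(\theta)|\le\frac CN,\qquad\int_0^N\big(\theta+|X_\theta|^2\big)\le C,\qquad\|X_\theta\|_\infty\ge cN^{-\varepsilon}.\tag{5.3}$$

The proof is postponed to Section 8.

### 5.3. The amplified variation

**Proposition 5.2.** *Assume (A) and (A$_\nu$), and let $\varepsilon\in(0,1)$. There is $N_0$ with the following property. If $N\ge N_0$ is an integer, $d>0$ and $\|\delta y\|_\infty+\sigma\le dN^{-2}$, then some admissible variation $\delta\tilde w$ satisfies*

$$c\,dN^{-1-\varepsilon}\le\|\delta\tilde y\|_\infty\le C\,dN^{-1},\qquad\sigma(\delta\tilde w)\le C\big(\sigma+d^{1+\nu}N^{-3}\big).\tag{5.4}$$

*Proof.* (a) *Change of time.* Set

$$a=dN^{-2},\qquad h=\frac{2d}N,\qquad k=\frac2N\big(\|B\|_1+Td^\nu\big).$$

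Then $cd^\nu/N\le k\le Cd^\nu/N$, so that $h\le Ck$ and $k\le C/N$. Define a new time $s\in[0,N]$ and functions $\xi,\Xi$ by

$$ds=\Big(\frac{|b|}h+\frac{|B|+d^\nu}k\Big)dt,\qquad b\,dt=h\xi\,ds,\qquad B\,dt=k\,\Xi\,ds .$$

We have $dt/ds\le C/N$, $|\xi|\le1$, $|\Xi|\le1$ and $\int|\xi|=N/2$. By (5.2), $|\int_0^s\xi|\le Ca/h\le C/N$. Take $\theta$ and $\tau$ from Lemma 5.1.

(b) *The weighted trajectory.* Let $\tilde y=y+\Phi x$ solve

$$\dot{\tilde y}=(1-\theta)f(t,u,\tilde y)+\theta f(t,v,\tilde y),\qquad x(0)=\tau z(0).\tag{5.5}$$

In the new time,

$$\frac{dx}{ds}=\theta(h\xi+k\,\Xi x)+O(|x|^2/N),\qquad|x(0)|\le Ch/N^2 .$$

Put $\varrho=x-x(0)-hX_\theta$. Consider an interval $[0,s_1]$ on which the solution exists and $R:=\max|\varrho|\le h$. There $|x|\le Ch\le C/N$, so (A) applies. Using the third relation in (5.3) and $h\le Ck$, we get

$$\varrho(s)=kh\int_0^s\theta\,\Xi X_\theta+O(kR+kh/N).\tag{5.6}$$

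For large $N$ this yields $R\le Ckh<h$. Hence the solution exists on all of $[0,N]$, and $\|\varrho\|_\infty\le Ckh\le Ch/N$. Together with (5.3) this gives

$$chN^{-\varepsilon}\le\|x\|_\infty\le Ch .$$

(c) *The endpoints.* By (5.6) and the bound on $Q(\theta)$,

$$\varrho(N)=O(kh/N)=O(d^{1+\nu}N^{-3}).$$

The terminal value of $x$ is $\tau(z(0)+\int_0^Tb)+\varrho(N)$. By (5.2) and $\tau\le C/N$, it equals $\tau z(T)+O(\sigma+d^{1+\nu}N^{-3})$. Thus the endpoints of $\tilde y-y$ are

$$\tau\,\delta\eta+O(\sigma+d^{1+\nu}N^{-3}).$$

Since the gradients of the $\phi_i$ are Lipschitz,

$$\phi_i(\eta+\tau\delta\eta)=(1-\tau)\phi_i(\eta)+\tau\phi_i(\eta+\delta\eta)+O(\tau a^2).$$

As $w$ is feasible, this implies $\sigma_0(\tau\delta\eta)\le\tau\sigma+C\tau a^2$. So the value of $\sigma_0$ at the endpoints of $\tilde y-y$ is at most $C(\sigma+d^{1+\nu}N^{-3})$.

(d) *Return to ordinary controls.* Choose measurable sets $E_j\subset[0,T]$ with $\chi_{E_j}\to\theta$ weakly$^*$. The solutions of (5.5) with $\chi_{E_j}$ in place of $\theta$ converge uniformly to $\tilde y$. They solve (2.1) exactly, with the controls $u+\chi_{E_j}\delta u$. For large $j$ they give a variation satisfying (5.4). □

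## 6. Proofs of Theorem 4.1 and its corollaries

*Proof of Theorem 4.1.* Fix $\varepsilon\in(0,1)$ with $\kappa(1+\varepsilon)<3$. Let $\delta w$ be admissible, with $\|\delta y\|_\infty+\sigma$ small. We may assume $\sigma>0$, since otherwise $\delta y=0$. By state growth, there is a constant $C_1$ such that

$$a:=C_1\sigma^{1/\kappa}\ge\|\delta y\|_\infty+\sigma .$$

Let $N$ be the integer part of $\sqrt{d/a}$. If $N$ is below a fixed constant, then $d\le Ca$, and (5.1) gives $\|\delta y\|_{1,1}^\kappa\le C\sigma$. So we may assume that $N$ is large. Then $N^2a\le d\le4N^2a$, and Proposition 5.2 applies.

The new variation satisfies $\|\delta\tilde y\|_\infty+\sigma(\delta\tilde w)\le C/N$. Hence state growth applies to it, and

$$(dN^{-1-\varepsilon})^\kappa\le C\big(\sigma+d^{1+\nu}N^{-3}\big).$$

Since $\sigma\le C(dN^{-2})^\kappa$ and $\varepsilon<1$, the term $\sigma$ is absorbed by the left side for large $N$. Therefore

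$$N^{3-\kappa-\varepsilon\kappa}\le Cd^{1+\nu-\kappa}.\tag{6.1}$$

If $\kappa\le1+\nu$, the right side is bounded. Then $N$ is bounded, and we obtain velocity growth of order $\kappa$.

If $\kappa>1+\nu$, then (6.1) gives

$$a\ge\frac d{4N^2}\ge c\,d^{\alpha_\varepsilon},\qquad\alpha_\varepsilon=1+\frac{2(\kappa-1-\nu)}{3-\kappa-\varepsilon\kappa}.$$

By (5.1), $\|\delta y\|_{1,1}^{\kappa\alpha_\varepsilon}\le C\sigma$. Finally, $\kappa\alpha_\varepsilon\to q_*(\kappa,\nu)$ as $\varepsilon\to0$. □

*Proof of Corollary 4.3.* In both parts it is clear that $\gamma_1$-sufficiency implies the other condition.

(a) The derivative $f_y$ is Lipschitz in the control, so (4.1) implies (A$_1$). Theorem 4.1 gives $\|\delta y\|_{1,1}^2\le C\sigma$. By (4.1) and (5.1), $\|\delta u\|_1\le Cd\le C\sqrt\sigma$.

(b) Add a state $\hat y$ with $\dot{\hat y}=u$ and the constraint $\hat y(0)=0$. The extended problem satisfies (4.1). Its violation function satisfies $\hat\sigma\ge\sigma$ and $|\delta\hat y(t)-\int_0^t\delta u|\le\hat\sigma$. Hence it has state growth of order $2$, and (a) applies to it. Now take $\delta\hat y(t)=\int_0^t\delta u$. Then $\hat\sigma=\sigma$, and $\|\delta\hat y\|_\infty$ is small by the assumed sufficiency. So $\sigma\ge c\gamma_1$. □

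*Proof of Corollary 4.4.* We may assume $\rho<\infty$. The function $g(t)=\delta y(0)+\int_0^t\delta f$ is $2L$-Lipschitz, and $\|\delta y-g\|_\infty\le\sigma$. A small function with this Lipschitz constant satisfies $\|g\|_\infty^{1+1/\rho}\le C\|g\|_\rho$. Since $\|g\|_\rho\le C\sqrt\sigma$, state growth of order $2+2/\rho<3$ follows. Apply Theorem 4.1 with $\nu=0$. The counterexample for $\rho=2$ is given in Section 7.2. □

## 7. Sharpness of the exponents

In this section $T=1$, and the reference control and state are zero. Except in Example 7.3, the only endpoint constraint is $y(0)=0$. By Proposition 3.2, state growth can then be checked on feasible trajectories.

### 7.1. Proof of Theorem 4.2(a)

If $\kappa\le1+\nu$, take $\dot y_1=u$, $\dot y_2=u^\kappa$, $u\in[0,1]$ and $J=y_2(1)$. Jensen's inequality gives state growth of order $\kappa$. Constant controls exclude velocity growth of any smaller order.

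Let $\kappa>1+\nu$, and put $\alpha=(\kappa+1-2\nu)/(3-\kappa)>1$, so that $q_*=\kappa\alpha$. For $j\ge1$ set $\tau_j=2^{-j}$ and $I_j=(\tau_j,2\tau_j]$. Choose $D_j>0$ recursively so that, with $a_j=D_j^\alpha$,

$$D_j\le2^{-j^2},\qquad D_{j+1}\le a_j^\kappa/2,\qquad D_{j+1}^{\kappa-1}\le2^{-j}a_j^\kappa.\tag{7.1}$$

Let $s_j$ take the values $\pm1$ alternately on an even number of equal parts of $I_j$. The parts are taken so short that $|\int_{\tau_j}^ts_j|\le a_j^\kappa$. Define a continuous function $k$ on $(0,1]$ by $k(1)=0$ and $\dot k=-D_j^{\nu-1}$ on $I_j$. Then $0\le k\le D_j^{\nu-1}$ on $I_j$.

Take $u\in[0,1]$, $J=y_3(1)$ and, on $I_j$,

$$\dot y_1=uD_js_j,\qquad\dot y_2=u\frac{a_j}{\tau_j},\qquad\dot y_3=u\Big(2kD_js_jy_1+D_j^\nu(a_j-2y_2)+\frac{3a_j^\kappa}{\tau_j}\Big).$$

The system is affine in $y$ with bounded coefficients, so (A) holds. Condition (A$_\nu$) holds because $|f_y|\le4uD_j^\nu$ and $|f|\ge uD_j$.

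*The cost of one interval.* Let $u_j$ be the mean of $u$ on $I_j$. On $I_j$ we have $|y_1|\le D_j$, and hence $ky_1^2\le|y_1|$. Integrating $2ky_1\dot y_1$ by parts, we find $J=\sum_jJ_j$, where

$$J_j=D_j^{\nu-1}\int_{I_j}y_1^2+D_j^\nu\tau_ju_j\big(a_j(1-u_j)-2y_2(\tau_j)\big)+3a_j^\kappa u_j .$$

By (7.1), $y_2(\tau_j)\le\sum_{i>j}a_i\le a_j^\kappa$. Therefore

$$J_j\ge D_j^{\nu-1}\int_{I_j}y_1^2+D_j^\nu\tau_ja_ju_j(1-u_j)+a_j^\kappa u_j .\tag{7.2}$$

Put $m_j=\max_{I_j}|y_1-y_1(\tau_j)|$. Then

$$m_j\le D_j\tau_ju_j,\qquad m_j\le a_j+D_j\tau_j(1-u_j),\qquad D_j\int_{I_j}y_1^2\ge\int_{I_j}y_1^2|\dot y_1|\ge\frac{m_j^3}{12}.$$

We claim that $J_j\ge m_j^\kappa/16$. If $u_j\ge1/2$ and $m_j\le2a_j$, this follows from the last term of (7.2). In all other cases $D_j\tau_ju_j(1-u_j)\ge m_j/4$, and the definition of $\alpha$ gives

$$12J_j\ge D_j^{\nu-1}\Big(\frac{m_j^3}{D_j}+a_jm_j\Big)\ge D_j^{\nu-1}\Big(\frac{m_j^3}{D_j}\Big)^{\frac{\kappa-1}2}(a_jm_j)^{\frac{3-\kappa}2}=m_j^\kappa .$$

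*State growth.* Let $\mu=J^{1/\kappa}\le1$ and $b_j=m_j+a_ju_j$. The preceding estimates give

$$b_j\le2D_j,\qquad b_j\le2u_j\le2\mu^\kappa a_j^{-\kappa},\qquad b_j\le C\mu .$$

By the first bound, the indices with $D_j\le\mu$ contribute at most $4\mu$ to $\sum b_j$. By the second bound and (7.1), those with $D_{j+1}>\mu$ contribute at most $2\mu$. At most one index remains, and the third bound applies to it. Hence $\|y_1\|_\infty+\|y_2\|_\infty\le\sum b_j\le C\mu$.

The same integration by parts on $[0,t]$ gives $|y_3(t)|\le|y_1(t)|+J+C\sum a_ju_j\le C\mu$. This proves state growth of order $\kappa$.

*Failure of velocity growth.* For $u=\chi_{I_j}$ we have

$$J\le4a_j^\kappa=4D_j^{q_*},\qquad\|\dot y_1\|_1=D_j\tau_j\ge D_j^{1+1/j}.$$

Letting $j\to\infty$ excludes every order $q<q_*$. □

### 7.2. Proof of Theorem 4.2(b) and further examples

Take $\dot y_1=u$, $\dot y_2=y_1^2$, $|u|\le1$ and $J=y_2(1)$. Then $\|y_1\|_\infty^3\le3J$, $\|y_1\|_2^2=J$ and $\|y_2\|_\infty=J$. So both state growth of order $3$ and $\|\delta y\|_2^2$-sufficiency hold. Controls switching ever faster between $\pm1$ give $J\to0$ with $\|\dot y_1\|_1=1$. This proves Theorem 4.2(b) and the last assertion of Corollary 4.4. □

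The following problems are smooth, once $t$ is regarded as an additional state. In all of them $|u|\le1$.

**Example 7.1.** For $2<\kappa<3$ put $\rho=2/(3-\kappa)>\kappa$. Take $\dot y_1=u$, $\dot y_2=y_1^2+|u|^\rho$ and $J=y_2(1)$. Young's inequality $|y_1|^{\kappa-1}|u|\le y_1^2+|u|^\rho$ gives state growth of order $\kappa$. Fast switching between $\pm\varepsilon$ excludes velocity growth of order less than $\rho$, although (4.1) holds.

**Example 7.2.** Take $\dot y_1=tu$, $\dot y_2=2y_1u+t^4u^2$ and $J=y_2(1)$. Then

$$y_2(t)=\frac{y_1(t)^2}t+\int_0^t\Big(\frac{y_1^2}{s^2}+s^4u^2\Big)ds .$$

The integrand dominates $|2y_1\dot y_1|$. Thus $\|y_1\|_\infty^2\le J$ and $0\le y_2\le|y_1|+J$, so state growth of order $2$ holds. Let $u$ switch ever faster between $\pm1$ on $[0,\tau]$ and vanish afterwards. Then $J\to\tau^5/5$, while $\|\dot y_1\|_1=\tau^2/2$. So there is no velocity growth of order less than $5/2$.

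**Example 7.3.** Let $g_j(t)=4^{-j}(2+\sin4^jt)$ for $j\ge1$. Let $G\ge0$ be a $C^\infty$ function on $\mathbb R^2$ which vanishes exactly on the graphs over $[0,1]$ of the $g_j$ and of zero. Take

$$\dot y_1=u,\qquad\dot y_2=G(t,y_1),\qquad y_2(0)=y_2(1)=0,\qquad J=y_1(0).$$

The feasible states are $0$ and $(g_j,0)$. So $J\ge\frac23\|y\|_\infty$ on the feasible set, while $\|\dot g_j\|_1\to2/\pi$. Under endpoint constraints, growth of the cost in the state therefore implies no growth in the velocity.

## 8. Proof of the basic lemma

A *cell* is an interval $[j-1,j]$ with integer $j$. We use twice the following consequence of Cramer's rule. Suppose that a compact set spans a finite dimensional space, and choose in it a basis with the largest absolute determinant. Then every point of the set has coordinates of modulus at most $1$ in this basis, which we call a *maximal basis*.

### 8.1. Compensation by nonnegative weights

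**Proposition 8.1.** *Let $v_1,\dots,v_N\in\mathbb R^n$ have zero sum. There is a set $F$ of at most $2n(n+1)$ indices such that, for at least $7N/8$ indices $j$,*

$$-v_j=\sum_{i\in F}c_{ij}v_i,\qquad c_{ij}\ge0,\qquad\sum_{i\in F}c_{ij}\le16n .\tag{8.1}$$

*Proof.* Let $V=\operatorname{co}\{v_j\}$, which contains $0$, and let $V_0=V\cap(-V)$. For every set $S$ of indices,

$$\frac1N\sum_{j\in S}v_j=-\frac1N\sum_{j\notin S}v_j\in V_0 .\tag{8.2}$$

In particular, $V_0$ spans the same space as the $v_j$. Let $(e_l)$ be a maximal basis of $V_0$, and write $v_j=\sum_lt_{jl}e_l$. Applying (8.2) to $\{j:t_{jl}>0\}$ and $\{j:t_{jl}<0\}$ gives $\sum_j|t_{jl}|\le2N$. Hence $\sum_l|t_{jl}|\le16n$ for at least $7N/8$ indices $j$.

By Carathéodory's theorem, each of the vectors $\pm e_l$ is a convex combination of at most $n+1$ of the $v_i$. Let $F$ consist of the indices used in these combinations. Then (8.1) follows. □

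### 8.2. Loops

Let $H\ge1$ and $K\ge2$ be integers, and let $M=K^H$. The *intervals of level $l$*, where $0\le l\le H$, are the $K^l$ equal parts of $[0,M]$. Let $\xi$ and $\Xi$ be given on $[0,M]$, with $|\xi|\le1$ and $|\Xi|\le1$.

A *loop* on an interval $I$ of some level is a measurable function $\psi$ which vanishes outside $I$ and satisfies

$$|\psi|\le|I|^{-3/2},\qquad\int_I\psi\xi=0,\qquad\int_I\Xi X_\psi=0 .\tag{8.3}$$

By Fubini's theorem, the two equalities have the form $\int_I\psi\zeta_I=0$ with a bounded $\zeta_I:I\to\mathbb R^{2n}$. For a loop, $X_\psi$ vanishes outside $I$, and $\int|X_\psi|^2\le1$.

**Proposition 8.2.** *There are $K_0,c>0$, depending only on $n$ and $H$, with the following property. If $K\ge K_0$ and $\int_0^M|\xi|\ge M/8$, then the point $(0,cK^{-3})\in\mathbb R^n\times\mathbb R$ lies in the convex hull of*

$$\mathcal A=\big\{(Q(\psi)+e,\,t)\ :\ \psi\text{ is a loop},\ |e|\le1/M,\ 0\le t\le\|X_\psi\|_\infty^2\big\}.$$

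*Proof.* The loops form a weakly compact subset of $L^2$, on which $Q$ is weakly continuous. So the projection $\mathcal B$ of $\operatorname{co}\mathcal A$ to $\mathbb R^n$ is compact and convex. Its support function is

$$\Sigma(p)=\max_\psi\,p\cdot Q(\psi)+|p|/M\ge|p|/M .$$

The set $P=\{p:\Sigma(p)\le1/M\}$ is a compact neighborhood of zero contained in the unit ball. We shall find one loop of amplitude at least $c$ on which $p\cdot Q$ is small for all $p\in P$.

For a kernel $\omega(s,s')$, let $\omega^E$ be obtained by setting it to zero whenever $s\in E$ or $s'\in E$. Put

$$\|\omega\|_I=\frac1{|I|}\Big(\iint_{I\times I}\omega^2\Big)^{1/2}.$$

(a) *One covector.* For $p\in P$ consider the skew-symmetric kernel

$$\omega_p(s,s')=p\cdot\big(\Xi(s)\xi(s')-\Xi(s')\xi(s)\big).$$

It has rank at most $2n$, and $|\omega_p|\le2$. If $\int\psi\xi=0$, then

$$2p\cdot Q(\psi)=\iint_{s>s'}\omega_p(s,s')\psi(s)\psi(s')\,ds\,ds'.\tag{8.4}$$

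We construct sets $\emptyset=E_0\subset\dots\subset E_H$ with $|E_l|\le lM/K$. Let $Y_l$ denote the average of $\|\omega_p^{E_l}\|_I^{1/2}$ over the intervals $I$ of level $l$. Then $Y_0\le\sqrt2$.

Suppose that $E_l$ is constructed, and let $I$ be of level $l$. If $|\varphi|\le1$ and $\int_{I\setminus E_l}\varphi\zeta_I=0$, then $\psi=|I|^{-3/2}\varphi\chi_{I\setminus E_l}$ is a loop. Thus $p\cdot Q(\psi)\le1/M$, and (8.4) gives

$$\frac1{|I|^2}\iint_{s,s'\in I,\ s>s'}\omega_p^{E_l}(s,s')\varphi(s)\varphi(s')\,ds\,ds'\le\frac{2|I|}M=2K^{-l}.$$

Rescale $I$ to $[0,1]$ and apply Lemma 9.1 below with $h=2K^{-l}$. It provides an exceptional subset of $I$ of measure at most $|I|/K$. Define $E_{l+1}$ by adding these subsets to $E_l$. Averaging (9.1) over $I$, we obtain

$$Y_{l+1}\le C\big(K^{-1/2}Y_l+K^{1-l/2}\big).$$

Equivalently, $K^{(l+1)/2}Y_{l+1}\le C(K^{l/2}Y_l+K^{3/2})$. After $H$ steps we have a set $E(p)=E_H$ such that

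$$|E(p)|\le\frac{HM}K,\qquad\frac1M\sum_{\text{cells }\Delta}\big\|\omega_p^{E(p)}\big\|_\Delta^{1/2}\le C\Big(\frac{K^3}M\Big)^{1/2}.\tag{8.5}$$

(b) *One cell for all covectors.* Let $p_1,\dots,p_n$ be a maximal basis of $P$, and let $E=\bigcup_iE(p_i)$. For $K\ge16nH$ we have $|E|\le M/16$. Hence at least $M/32$ cells $\Delta$ satisfy

$$\int_{\Delta\setminus E}|\xi|\ge\frac1{32}.$$

By (8.5) and Markov's inequality, one of these cells also satisfies $\|\omega_{p_i}^E\|_\Delta\le CK^3/M$ for all $i$. Since $\omega_p^E$ is linear in $p$ and the basis is maximal,

$$\|\omega_p^E\|_\Delta\le CK^3/M\quad\text{for all }p\in P.\tag{8.6}$$

(c) *A large loop.* Divide $\Delta$ into $2n+1$ intervals $\Delta_j$ on which the integrals $\int_{\Delta_j\setminus E}|\xi|$ are equal. For each $j$ choose a coordinate $\xi_i$ with $\int_{\Delta_j\setminus E}|\xi_i|\ge c$, and put $\varphi_j=\chi_{\Delta_j\setminus E}\operatorname{sign}\xi_i$.

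Some linear combination $\psi_0$ of the $\varphi_j$, whose largest coefficient has modulus $1$, satisfies the $2n$ equations in (8.3). Then $\psi_0$ is a loop on $\Delta$. The increment of $X_{\psi_0}$ over one of the $\Delta_j$ has modulus at least $c$, so $\|X_{\psi_0}\|_\infty^2\ge c_1>0$.

Since $\psi_0$ vanishes on $E$, relations (8.4) and (8.6) give $|p\cdot Q(\psi_0)|\le CK^3/M$ on $P$. By homogeneity,

$$|p\cdot Q(\psi_0)|\le\Lambda\,\Sigma(p)\quad\text{for all }p,\qquad\Lambda=CK^3 .$$

Thus $-Q(\psi_0)/\Lambda\in\mathcal B$. Both $(-Q(\psi_0)/\Lambda,0)$ and $(Q(\psi_0),c_1)$ therefore lie in $\operatorname{co}\mathcal A$, and so does $(0,c_1/(1+\Lambda))$. As $(0,0)\in\mathcal A$, the proposition follows. □

### 8.3. Proof of Lemma 5.1

We use the colorful Carathéodory theorem [5]: *if a point of $\mathbb R^k$ lies in the convex hull of each of $k+1$ sets, then it is a convex combination of $k+1$ points, one from each set.*

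Apply Proposition 8.1 to the vectors

$$v_j=\int_{j-1}^j\xi-\frac1N\int_0^N\xi .$$

Let $G$ be the union of the cells $[j-1,j]$ for which (8.1) holds.

Fix an integer $H\ge3/(2\varepsilon)$, and put $R=7(n+2+2n(n+1))$. Let $K$ be the largest integer with $RK^H\le N$, and let $M=K^H$. For large $N$ we have $RM\ge7N/8$, so

$$\int_{G\cap[0,RM]}|\xi|\ge\frac N2-\frac N8-\frac N8\ge\frac{RM}4 .$$

Divide $[0,RM]$ into $R$ blocks of length $M$. On at least $R/7$ of them the integral of $|\xi|\chi_G$ is at least $M/8$. Among these, choose $n+2$ blocks which contain no cell with index in $F$.

On each chosen block apply Proposition 8.2 to the data $\xi\chi_G$ and $\Xi\chi_G$. The colorful theorem in $\mathbb R^{n+1}$ yields one loop $\psi_i$ in each block, on an interval $I_i$, and numbers $\lambda_i\ge0$ with sum $1$, such that

$$\Big|\sum_i\lambda_iQ(\psi_i)\Big|\le\frac1M,\qquad\sum_i\lambda_i\|X_{\psi_i}\|_\infty^2\ge cK^{-3}.$$

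We may assume that the $\psi_i$ vanish outside $G$. Then $X_{\psi_i}$ and $Q(\psi_i)$ are the same for the original data $\xi,\Xi$, and the last condition in (8.3) reads

$$\int_{I_i\cap G}\Xi X_{\psi_i}=0.\tag{8.7}$$

Put $\psi=\sum_i\sqrt{\lambda_i}\,\psi_i$. Since $X_{\psi_i}$ vanishes outside $I_i$, there are no cross terms, and

$$X_\psi(N)=0,\qquad|Q(\psi)|\le\frac CN,\qquad\int|X_\psi|^2\le1,\qquad\|X_\psi\|_\infty\ge cK^{-3/2}\ge cN^{-\varepsilon}.\tag{8.8}$$

It remains to make the weight nonnegative. The function $\sum_i|I_i|^{-3/2}\chi_{I_i\cap G}$ dominates $|\psi|$, is constant on cells, and has integral at most $n+2$. By (8.1) we can add to it nonnegative constants on the cells indexed by $F$, so that the values $\theta_{0j}$ of the resulting function $\theta_0$ satisfy

$$\sum_j\theta_{0j}v_j=0,\qquad\sum_j\theta_{0j}\le C_1:=(n+2)(1+16n).$$

Consequently,

$$X_{\theta_0}(N)=\Big(\frac1N\int\theta_0\Big)\int_0^N\xi,\qquad\|X_{\theta_0}\|_\infty\le\frac{2C_0C_1}N .\tag{8.9}$$

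The added cells lie outside the chosen blocks. So (8.7) gives $\int\theta_0\,\Xi X_\psi=0$, and

$$Q(\theta_0+\psi)=\int(\theta_0+\psi)\,\Xi X_{\theta_0}+Q(\psi)=O(1/N).\tag{8.10}$$

Finally, $0\le\theta_0+\psi\le2\theta_0\le2C_1$. By (8.8)–(8.10), the function $\theta=(\theta_0+\psi)/(2C_1)$ satisfies (5.3) for large $N$. □

## 9. Skew-symmetric kernels of finite rank

The lemma of this section does not involve the control problem. It is a quantitative form of Goh's condition: if the quadratic form below is almost nonpositive, then its kernel is small near the diagonal. We keep the notation $\omega^E$ and $\|\omega\|_I$ of Section 8.2.

**Lemma 9.1.** *Let $\omega$ be a bounded real skew-symmetric kernel on $[0,1]^2$ whose integral operator has rank at most $2n$. Let $\zeta\in L^\infty(0,1;\mathbb R^{2n})$ and $h>0$. Suppose that*

$$A(\varphi):=\iint_{s>s'}\omega(s,s')\varphi(s)\varphi(s')\,ds\,ds'\le h\quad\text{whenever }|\varphi|\le1\text{ and }\int\varphi\zeta=0 .$$

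*Divide $[0,1]$ into $K$ equal intervals $I$. Then there is a set $E$ with $|E|\le1/K$ such that*

$$\frac1K\sum_I\|\omega^E\|_I^{1/2}\le C\Big(K^{-1/2}\|\omega\|_{[0,1]}^{1/2}+Kh^{1/2}\Big),\tag{9.1}$$

*where $C$ depends only on $n$.*

*Proof.* (a) *Removal of the pointwise bound.* Put $\lambda=4Kh$. The functional $A(\varphi)-\lambda\|\varphi\|_2^2$ is weakly upper semicontinuous on the weakly compact set $\{|\varphi|\le1,\ \int\varphi\zeta=0\}$. Let $\varphi_*$ be a maximizer. The maximum is nonnegative, so $\lambda\|\varphi_*\|_2^2\le h$. Hence $E=\{|\varphi_*|\ge1/2\}$ has measure at most $1/K$.

Let $\varphi$ be bounded, zero on $E$, and such that $\int\varphi\zeta=0$. Then $\varphi_*\pm t\varphi$ are competitors for small $t$, and therefore

$$A(\varphi)\le\lambda\|\varphi\|_2^2.\tag{9.2}$$

Bounded functions are dense in every closed subspace of finite codimension of $L^2([0,1]\setminus E)$. So (9.2) holds for all $\varphi\in L^2$ which vanish on $E$ and satisfy $\int\varphi\zeta=0$.

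(b) *Normal form.* Put $\mu=\|\omega^E\|_{[0,1]}\le\|\omega\|_{[0,1]}$. We may assume $\mu>0$. The spectral theorem for real skew-symmetric operators gives

$$\omega^E(s,s')=\mu\big(\beta(s)\cdot\alpha(s')-\beta(s')\cdot\alpha(s)\big),\tag{9.3}$$

with $\alpha,\beta\in L^2(0,1;\mathbb R^n)$ and $\int(|\alpha|^2+|\beta|^2)\le2n$. Append to $\alpha$ a small positive multiple of $\zeta\chi_{[0,1]\setminus E}$, and append zeros to $\beta$. Now $\alpha$ and $\beta$ take values in $\mathbb R^{3n}$, formula (9.3) still holds, and $\int(|\alpha|^2+|\beta|^2)\le2n+1$.

Put $\delta=2\lambda/\mu$, and consider the system $\dot x=\varphi\alpha$ with $\varphi\in L^2$. If $x(0)=x(1)=0$, then

$$A(\varphi\chi_{[0,1]\setminus E})=2\mu\int\varphi\,\beta\cdot x,$$

and (9.2) gives

$$\int_0^1(\delta\varphi^2-2\varphi\,\beta\cdot x)\,ds\ge\frac\delta2\|\varphi\|_2^2 .$$

The left side is a bounded quadratic form in $(x(0),\varphi)$. It is coercive on the kernel of the finite rank map $(x(0),\varphi)\mapsto(x(0),x(1))$. Splitting off the orthogonal complement of this kernel and using Young's inequality, we find $\Lambda>0$ such that

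$$\Lambda\big(|x(0)|^2+|x(1)|^2\big)+\int_0^1(\delta\varphi^2-2\varphi\,\beta\cdot x)\,ds\ge0\quad\text{for all }(x(0),\varphi).\tag{9.4}$$

The size of $\Lambda$ will play no role.

(c) *The Riccati equation.* Let the symmetric matrix $S$ solve

$$\dot S=-\delta^{-1}gg^\top,\qquad g=S\alpha+\beta,\qquad S(0)=\Lambda\,\mathrm{Id}.$$

Along the feedback $\varphi=\delta^{-1}g\cdot x$ we have

$$\frac d{ds}(x\cdot Sx)=\delta\varphi^2-2\varphi\,\beta\cdot x .$$

Take $s_1$ in the interval of existence and any vector $x_1$. Use this feedback on $[0,s_1]$, with $x(s_1)=x_1$, and use $\varphi=0$ afterwards. Then (9.4) gives $x_1\cdot S(s_1)x_1\ge-\Lambda|x_1|^2$. Since $S$ is also nonincreasing, it is bounded and exists on all of $[0,1]$.

Put $W=(S+\mathrm i\,\mathrm{Id})^{-1}$, which is a complex symmetric matrix, and put $e=Wg$. Then

$$\dot W=\delta^{-1}ee^\top,\qquad\frac d{ds}\operatorname{tr}\arctan S=-\delta^{-1}g\cdot(\mathrm{Id}+S^2)^{-1}g=-\delta^{-1}|e|^2 .$$

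Since $|\operatorname{tr}\arctan S|\le3n\pi/2$, we conclude that

$$\int_0^1|e|^2\le3n\pi\delta,\qquad\int_0^1|\dot W|\le3n\pi .\tag{9.5}$$

(d) *Estimate of the kernel.* Put $Z=\beta-\mathrm i\alpha$. Then $\alpha=e-WZ$. Substitute this in (9.3), with the dot product extended bilinearly. By the symmetry of $W$,

$$\mu^{-1}\omega^E(s,s')=Z(s)\cdot\big(W(s)-W(s')\big)Z(s')+Z(s)\cdot e(s')-Z(s')\cdot e(s).$$

Let $Z_I^2$ and $e_I^2$ be the means of $|Z|^2$ and $|e|^2$ over $I$, and let $V_I=\int_I|\dot W|$. Then

$$\|\omega^E\|_I\le\mu\big(V_IZ_I^2+2Z_Ie_I\big).$$

By (9.5), the averages of $V_I$, $Z_I^2$ and $e_I^2$ over the $K$ intervals are at most $C/K$, $C$ and $C\delta$, respectively. Taking square roots and applying the Cauchy–Schwarz inequality, we obtain

$$\frac1K\sum_I\|\omega^E\|_I^{1/2}\le C\mu^{1/2}\big(K^{-1/2}+\delta^{1/4}\big)\le C\big((\mu/K)^{1/2}+(\lambda\mu)^{1/4}\big).$$

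Since $(\lambda\mu)^{1/4}\le(\mu/K)^{1/2}+(K\lambda)^{1/2}$ and $K\lambda=4K^2h$, estimate (9.1) follows. □

## References

[1] A.A. Agrachev, Geometry of optimal control problems and Hamiltonian systems, in *Nonlinear and Optimal Control Theory*, *Lect. Notes Math.* **1932**. Springer, Berlin (2008) 1–59.

[2] A.A. Agrachev and A.V. Sarychev, Abnormal sub-Riemannian geodesics: Morse index and rigidity. *Ann. Inst. Henri Poincaré, Anal. Non Linéaire* **13** (1996) 635–690.

[3] M.S. Aronna, J.F. Bonnans, A.V. Dmitruk and P.A. Lotito, Quadratic order conditions for bang-singular extremals. *Numer. Algebra Control Optim.* **2** (2012) 511–546.

[4] F.V. Atkinson, *Discrete and Continuous Boundary Problems*. Academic Press, New York (1964).

[5] I. Bárány, A generalization of Carathéodory's theorem. *Discrete Math.* **40** (1982) 141–152.

[6] J.F. Bonnans, X. Dupuis and L. Pfeiffer, Second-order sufficient conditions for strong solutions to optimal control problems. *ESAIM: COCV* **20** (2014) 704–724.

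[7] J.F. Bonnans and N.P. Osmolovskii, Second-order analysis of optimal control problems with control and initial-final state constraints. *J. Convex Anal.* **17** (2010) 885–913.

[8] E. Casas, Second order analysis for bang-bang control problems of PDEs. *SIAM J. Control Optim.* **50** (2012) 2355–2372.

[9] E. Casas, D. Wachsmuth and G. Wachsmuth, Sufficient second-order conditions for bang-bang control problems. *SIAM J. Control Optim.* **55** (2017) 3066–3090.

[10] A. Domínguez Corella and T.M. Lê, On the growth of nonconvex functionals at strict local minimizers. arXiv:2409.01833.

[11] A. Domínguez Corella and G. Wachsmuth, Stability and genericity of bang-bang controls in affine problems. arXiv:2307.05418.

[12] B.S. Goh, Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control* **4** (1966) 716–731.

[13] E.S. Levitin, A.A. Milyutin and N.P. Osmolovskii, Higher-order local minimum conditions in problems with constraints. *Russian Math. Surveys* **33** (1978) 97–168.

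[14] A.A. Milyutin and N.P. Osmolovskii, *Calculus of Variations and Optimal Control*, *Translations of Mathematical Monographs* **180**. American Mathematical Society, Providence (1998).

[15] C. Olech, Extremal solutions of a control system. *J. Differential Equations* **2** (1966) 74–101.

[16] N.P. Osmolovskii, Second-order sufficient optimality conditions for control problems with linearly independent gradients of control constraints. *ESAIM: COCV* **18** (2012) 452–482.

[17] N.P. Osmolovskii and V.M. Veliov, Metric sub-regularity in optimal control of affine problems with free end state. *ESAIM: COCV* **26** (2020), Art. 47.

[18] A. Visintin, Strong convergence results related to strict convexity. *Comm. Partial Differential Equations* **9** (1984) 439–466.
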